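# Worst-case quadrature-based optimization versus Lasserre's measure-based bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum of a polynomial at the nodes of a positive quadrature formula is known to be at least as accurate as Lasserre's measure-based bound of matching degree. We study the converse. If the measure has a nonzero absolutely continuous part and the worst positive formula of degree $r$ has error $\mathcal O(r^{-a})$, then Lasserre's bound of order $d$ has error $\mathcal O(d^{-2a/(a+2)})$. For every $a>0$ this exponent is attained by the Lebesgue measure on a connected planar compact set. On one such set all positive formulas minimize every polynomial with error $\mathcal O(r^{-2})$, while Lasserre's error for a linear function has exact order $1/d$. On an interval, for polynomials with nondegenerate minimizers, the two errors eventually interlace up to a bounded shift of the degree. For singular measures on the three-dimensional cube, the first error can decay arbitrarily fast and the second arbitrarily slowly.

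**2010 AMS subject classification:** 65D32, 65K05, 90C26.

**Keywords:** polynomial optimization, Lasserre measure-based hierarchy, positive quadrature formulas, convergence rates.

## 1 Introduction

Lasserre [6] approximates the minimum of a polynomial from above by averaging it against densities that are sums of squares. Martinez, Piazzon, Sommariva and Vianello [8] observed that sampling at quadrature nodes is never less accurate. We first recall their result, in a form suited to our question.

Throughout, $K\subset\mathbb R^n$ is a compact set with nonempty interior and $\mu$ is a Borel probability measure whose support is $K$. We write $\mathbb P_r$ for the real polynomials of total degree at most $r$. A *positive formula* of degree $r$ has finitely many nodes in $K$ and positive weights, and integrates $\mathbb P_r$ exactly with respect to $\mu$. Such formulas exist by Tchakaloff's theorem [9].

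For a polynomial $f$ of degree $d_0\ge1$, with extrema $f_{min}$ and $f_{max}$ on $K$, put

$$
E_d(f)=\min_{0\neq q\in\mathbb P_d}\frac{\int_K fq^2\,d\mu}{\int_K q^2\,d\mu}-f_{min},
\qquad
W_r(f)=\sup_X\ \min_{x\in X}f(x)-f_{min},
$$

where $X$ runs over the node sets of all positive formulas of degree $r$. Thus $E_d$ is the error of Lasserre's bound, and $W_r$ is the error that the degree of exactness alone guarantees. Both sequences are nonincreasing.

**Theorem 1** ([6, 8]). *We have $W_{2d+d_0}(f)\le E_d(f)$ for every $d$, and $E_d(f)\to0$ as $d\to\infty$.*

Rates for $E_d$ therefore carry over to quadrature. They include $\mathcal O(1/d^2)$ for the box, ball and simplex, and $\mathcal O(\log^2d/d^2)$ for the Lebesgue measure on convex bodies and on semialgebraic sets with dense interior; cf. [3, 12, 13] and the survey [7].

Read in the other direction, Theorem 1 turns a formula with a large hole into a lower bound for $E_d$. De Klerk and Laurent [4] proved in this way that the rate $1/d^2$ is sharp on the sphere. For $n=1$ and $f(x)=x$ the Gauss formula gives equality, since Lasserre's bound is then its smallest node [3]. In general, Slot and Laurent [12] remark that they know of no direct link between the density of cubature nodes and the rate of the hierarchy.

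This suggests a question that, to our knowledge, has not been studied. *If all positive formulas minimize $f$ well, must Lasserre's hierarchy do so too?*

In Section 2 we prove a converse of Theorem 1, with a loss that depends on the measure. We also show that on an interval there is essentially no loss when the minimizers are nondegenerate. In Section 3 we show that the loss is exactly the right one for the Lebesgue measure on general compact sets, and that for singular measures in dimension three no rate transfers at all.

## 2 Converse inequalities

Let $B_r\ge1$ be the least constant such that $\max_K|P|\le B_r\int_K|P|\,d\mu$ for all $P\in\mathbb P_r$.

**Theorem 2.** *For all $d,r\ge1$,*

$$
E_d(f)\le W_r(f)+\left(\frac{d_0\log(10B_r)}{d}\right)^2(f_{max}-f_{min}). \tag{1}
$$

*If $\mu$ has a nonzero absolutely continuous part, there is a constant $C=C(\mu)$ such that*

$$
E_d(f)\le W_r(f)+C\left(\frac{d_0\,r}{d}\right)^2(f_{max}-f_{min}). \tag{2}
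$$

*In that case, for every $a>0$,*

$$
W_r(f)=\mathcal O(r^{-a})\quad\Longrightarrow\quad E_d(f)=\mathcal O\big(d^{-2a/(a+2)}\big). \tag{3}
$$

**Remark 1.** The density used below is a univariate square composed with $f$, as in the analysis of Slot and Laurent [13]. We combine it with a classical duality. Polynomials that force a node into a given region go back to Chebyshev and Markov; cf. Yudin [14] for the sphere.

**Lemma 1.** *(a) If $P\in\mathbb P_r$ and $\int_KP\,d\mu>0$, every positive formula of degree $r$ has a node where $P>0$.*

*(b) If $f_{min}=0$ and $t>W_r(f)$, there is $P\in\mathbb P_r$ with $\int_KP\,d\mu>0$ and $P\le0$ on $A_t=\{x\in K:f(x)\ge t\}$.*

**Proof.** Part (a) follows from exactness. For (b), take $P=1$ if $A_t$ is empty. Otherwise let $\Phi$ be the vector of the monomials of degree at most $r$. The point $\int\Phi\,d\mu$ is not in the compact set $\operatorname{conv}\Phi(A_t)$, since no positive formula has all its nodes in $A_t$. Strict separation gives $P\in\mathbb P_r$ with $\int P\,d\mu>\max_{A_t}P$, and we subtract this maximum. $\square$

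**Proof of Theorem 2.** Normalize $f_{min}=0$ and $f_{max}=1$. Let $t>W_r(f)$ and take $P$ from Lemma 1(b). Then

$$
\int|P|\,d\mu<2\int\max(P,0)\,d\mu\le2B_r\,\mu(f<t)\int|P|\,d\mu ,
$$

so $\mu(f<t)>1/(2B_r)$.

Put $z=d_0\log(10B_r)/d$. We may assume $z<1$, since $E_d(f)\le1$. Let $k=\lfloor d/d_0\rfloor$ and $m=2k+1\ge d/d_0$. The Chebyshev polynomial $T_m$ is odd, so $T_m(\sqrt u)^2=u\,p(u)^2$ with $\deg p=k$. This expression is at most $1$ for $0\le u\le1$, and equals $-\sinh^2(m\operatorname{arsinh}\sqrt{-u})$ for $u<0$. Since $\operatorname{arsinh}z\ge z/2$,

$$
\sinh^2(m\operatorname{arsinh}z)\ge\sinh^2\big(\tfrac12\log(10B_r)\big)\ge2B_r .
$$

Hence $q=p(f-t-z^2)\in\mathbb P_d$ satisfies

$$
\int(f-t-z^2)\,q^2\,d\mu\le1-2B_r\,\mu(f<t)<0 .
$$

Thus $E_d(f)<t+z^2$, and (1) follows as $t\downarrow W_r(f)$.

Now suppose that $d\mu\ge c\,dx$ on a set $A\subset K$ of volume $|A|>0$, with $c>0$. Let $U$ be a cube containing $K$. The Brudnyi–Ganzburg inequality [1] states that

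$$
\max_U|P|\le(4n|U|/|F|)^r\sup_F|P|
$$

for $P\in\mathbb P_r$ and every $F\subset U$ of positive volume. Take for $F$ the part of $A$ where $|P|$ is at most twice its Lebesgue mean over $A$. Then $|F|\ge|A|/2$, so

$$
B_r\le\frac{2}{c|A|}\left(\frac{8n|U|}{|A|}\right)^r .
$$

This gives (2), and (3) follows with $r=\lceil d^{2/(a+2)}\rceil$. $\square$

On an interval much more is true, whatever the measure. Call a minimizer *nondegenerate* if it is an interior point with $f''>0$ or an endpoint with $f'\ne0$.

**Theorem 3.** *Let $K=[-1,1]$, and assume that all global minimizers of $f$ on $K$ are nondegenerate. There is an integer $c$, depending only on $f$, such that for every $\mu$ with support $K$ and all sufficiently large $d$,*

$$
W_{2d+d_0}(f)\le E_d(f)\le W_{2d-2c}(f).
$$

**Proof.** Let $f_{min}=0$. For small $t>0$, the set $A_t$ is obtained from $K$ by deleting a short interval at each minimizer. Its *natural generators* are $x-\min A_t$, $\max A_t-x$, and $(x-\alpha)(x-\beta)$ for each bounded gap $(\alpha,\beta)$. We use the following known result [5, §4]. Every polynomial $p\ge0$ on $A_t$ is a sum of terms $gq^2$ of degree at most $\deg p$, where each $g$ is a product of distinct natural generators.

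Write such a product as $g=uH_t$. Here $u$ collects the factors $1\pm x$ coming from endpoints that are not minimizers, and $H_t$ collects the others. There are finitely many choices, and they can be labelled independently of $t$. We claim that there are $c$ and $t_0>0$, depending only on $f$, such that whenever $0<t\le t_0$ and $H_t\ne1$,

$$
(f-t)\,v^2\le uH_t\ \text{ on }K\qquad\text{for some }v\in\mathbb P_c. \tag{4}
$$

The argument is a Bézout identity of the kind used in [5, 11], made uniform in $t$. We have $f-t=H_tG_t$, where the polynomials $H_t$ and $G_t$ depend continuously on $t$ in some interval $[0,t_1]$. Moreover $H_0\ge0$ on $K$, and by nondegeneracy $uG_0>0$ at the zeros of $H_0$.

After decreasing $t_1$, let $w_t$ be the Hermite interpolant of $(uG_t)^{-1/2}$ at the zeros of $H_t$. Then

$$
1-uG_tw_t^2=H_tS_t ,
$$

with a polynomial $S_t$ that is continuous in $t$. Choose $\kappa>0$ and an integer $k\ge1$ such that $\kappa H_t\le1$ and $|S_t|\le k\kappa$ on $K$ for all $t\in[0,t_1]$.

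Put $\zeta=1-\kappa H_t\ge0$. Since $H_0\ge0$, there is $t_0>0$ such that $\zeta^{2k}\le2$ on $K$ for $t\le t_0$. Consequently $\sum_{i<2k}\zeta^i\ge k\zeta^{2k}$ there. For $v=uw_t\zeta^k$ we get

$$
uH_t-(f-t)v^2=uH_t^2\Big(\kappa\sum_{i=0}^{2k-1}\zeta^i+\zeta^{2k}S_t\Big)\ge0\quad\text{on }K,
$$

which proves (4).

By Theorem 1, $W_{2d}(f)<t_0$ for large $d$. Let $W_{2d}(f)<t\le t_0$, take $P$ from Lemma 1(b), and decompose $-P$ as above. Some term has $\int uH_tq^2\,d\mu<0$ with $q\in\mathbb P_d$, and necessarily $H_t\neq1$. By (4), $\int(f-t)(vq)^2\,d\mu<0$, so $E_{d+c}(f)<t$. Hence $E_{d+c}(f)\le W_{2d}(f)$. The other inequality is Theorem 1. $\square$

## 3 Separating the two methods

Our main result is that in the plane the loss in (3) really occurs. We write $(x,y)$ for the coordinates, and $\asymp$ for equality up to bounded positive factors.

**Theorem 4.** *For every $a>0$ there is a compact set $K\subset\mathbb R^2$, equal to the closure of its connected interior, on which the normalized Lebesgue measure has the following properties.*

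*(i) For the linear function $x$,*
$$
W_r(x)\asymp r^{-a},\qquad E_d(x)\asymp d^{-2a/(a+2)} .
$$

*(ii) For every polynomial $f$, $W_r(f)=\mathcal O(r^{-\min(a,2)})$, with a constant depending on $f$.*

For $a=2$ the theorem says that:

- *on a suitable planar set with the Lebesgue measure, every positive formula achieves the rate $1/r^2$ known from the square, while Lasserre's hierarchy achieves only $1/d$ for a linear objective.*

In particular, no choice of formulas in Theorem 1 can reveal the true rate of the hierarchy on this set.

The set is a comb with barbed teeth. For $s\ge1$ put

$$
R_s=2^s,\quad\varepsilon_s=e^{-R_s},\quad t_s=R_s^{-a},\quad y_s=R_s^{-2},\quad N_s=\lceil R_s^{2+a}\rceil .
$$

Fix $s_0$ so large that

$$
t_{s_0}\le\tfrac14,\qquad\sum_{j\ge s_0}\frac{\log R_j}{R_j}\le\tfrac18,\qquad16N_s^2\sqrt{\varepsilon_s}\le1\quad(s\ge s_0). \tag{5}
$$

For $s\ge s_0$, a *tooth* of height $c$ and thickness $h$ is the staircase

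$$
D_s(c,h)=\bigcup_{j=s_0}^{s}\,[t_j,1]\times[c-h\varepsilon_j,\,c].
$$

The *bundle* $K_s$ is the union of the following pieces:

- the thick tooth $D_s(y_s,\varepsilon_s^5)$;
- the thin teeth $D_s(y_s-i\varepsilon_s/N_s,\ \varepsilon_s^9)$, for $1\le i\le N_s$;
- the barb $Q_s=[t_s,t_s+\varepsilon_s^3]\times[y_s,y_s+\varepsilon_s^3]$, which sits on the thick tooth.

With the *handle* $K_*=[1,2]\times[0,1]$, we define

$$
K=K_*\ \cup\ \big([0,1]\times\{0\}\big)\ \cup\ \bigcup_{s\ge s_0}K_s .
$$

By (5), all teeth are disjoint. The bundle $K_s$ lies in the strip $|y-y_s|\le2\varepsilon_s$ and has area at most $2\varepsilon_s^5$. Since $\varepsilon_{s+1}=\varepsilon_s^2$, the bundles after $K_s$ have total area at most $4\varepsilon_s^{10}$. The set $K$ is compact and is the closure of its connected interior. Its area lies between $1$ and $2$, and $\min_Kx=0$.

**Remark 2.** The barb is detected by the linear factor $y-y_s$, whose integral is of order $\varepsilon_s^9$ over the barb and at most about $\varepsilon_s^{10}$ over the teeth of $K_s$. A square of moderate degree cannot imitate this factor. The thick tooth controls its value next to the barb, and the thin teeth control its slope.

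For part (ii) we need a standard estimate with a Jackson kernel.

**Lemma 2.** *Let $g\in\mathbb P_2$ satisfy $0\le g\le1$ on $K$, let $V\ge0$ on $K$ be a polynomial, and put $d\nu=V\,d\mu$. Suppose that $m$ is odd, $A\ge1$, and*

$$
0<\nu(g\le\lambda m^{-2})\le A\lambda^2\,\nu(g\le m^{-2})\qquad\text{for all }\lambda\ge1. \tag{6}
$$

*Then every positive formula of degree $8m+\deg V$ has a node where $g<400A/m^2$.*

**Proof.** The function $J(u)=\big(T_m(\sqrt u)^2/(m^2u)\big)^4$ is a polynomial of degree $4(m-1)$. For $u=\sin^2\theta$ it equals $\big(\sin m\theta/(m\sin\theta)\big)^8$. Hence $0\le J\le\min(1,(m^2u)^{-4})$ on $[0,1]$, and $J\ge(2/\pi)^8$ on $[0,m^{-2}]$. Splitting according to $2^i<m^2g\le2^{i+1}$ and using (6),

$$
\int gJ(g)\,d\nu\le\frac{\nu(g\le m^{-2})}{m^2}\Big(1+A\sum_{i\ge0}2^{-3i}4^{i+1}\Big)<\frac{400A}{m^2}\int J(g)\,d\nu .
$$

Now apply Lemma 1(a) to $(400Am^{-2}-g)J(g)V$. $\square$

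**Proof of Theorem 4.**

*Step 1: removing the earlier bundles.* Fix $s>s_0$, and write $R=R_s$, $\varepsilon=\varepsilon_s$. Let

$$
G(y)=\prod_{j=s_0}^{s-1}(1-y/y_j)^{k_j},\qquad k_j=48R/R_j .
$$

The exponents are even, so $G\ge0$, and $\deg G\le6R$ by (5). We have

$$
e^{-192}\le G\le1\ \text{ on }[0,2y_s],\qquad G\le\varepsilon^{-12}\ \text{ on }[0,1],\qquad G\le\varepsilon^{12}\ \text{ on }K_j\ \ (j<s). \tag{7}
$$

For the first bound, $y/y_j\le2\cdot4^{j-s}\le1/2$. Thus $\log G\ge-2\sum_jk_jy/y_j\ge-192$.

For the second, $|1-y/y_j|\le R_j^2$ on $[0,1]$, and $\prod_jR_j^{2k_j}\le e^{12R}$ by (5).

For the third, $|1-y/y_j|\le2\varepsilon_jR_j^2\le\sqrt{\varepsilon_j}$ on $K_j$. The $j$-th factor is therefore at most $e^{-24R}$ there, and the other factors contribute at most $e^{12R}$.

*Step 2: every formula has a node in the barb.* Consider

$$
P(x,y)=(y-y_s)\,G(y)\,(1-x/2)^{36R}\in\mathbb P_{43R}.
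$$

By (7) and $2^{-36}<e^{-24}$, we have $|P|\le\varepsilon^{12}$ on the handle and on the earlier bundles.

On the teeth of $K_s$, on the later bundles and on the segment $[0,1]\times\{0\}$, we have $y-y_s\le P\le0$. The integral of $|P|$ over these sets is at most $(1+2N_s+4)\varepsilon^{10}=\varepsilon^{10-o(1)}$, as $s\to\infty$.

On the barb $x\le2t_s$, so

$$
\int_{Q_s}P\,dx\,dy\ge\tfrac12e^{-192}(1-t_s)^{36R}\,\varepsilon^9=\varepsilon^{9+o(1)} .
$$

For large $s$, the polynomial $P-\varepsilon^{12}$ thus has positive integral over $K$ and is nonpositive on $K\setminus Q_s$. By Lemma 1(a), every positive formula of degree $43R_s$ has a node in $Q_s$. Since $R_{s+1}=2R_s$ and $W_r$ is nonincreasing,

$$
W_r(x)=\mathcal O(r^{-a}). \tag{8}
$$

*Step 3: squares cannot concentrate near $x=0$.* Let $d$ be large and $q\in\mathbb P_d$. Let $j\ge s_0$ be the least index with $R_j^{1+a/2}\ge d$, so that $d\sqrt{t_j}\le R_j$. We shall prove

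$$
\int_{K\cap\{x<t_{j+3}\}}q^2\le\frac12\int_Kq^2 . \tag{9}
$$

Up to a null set, the region on the left meets only the bundles $K_s$ with $s\ge j+4$.

Let $D=D_s(c,h)$ be a tooth of such a bundle. It contains the rectangle $\Pi=[t_j,1]\times[c-h\varepsilon_j,c]$. Expansion in Legendre polynomials gives

$$
\max_\Pi q^2\le(d+1)^4\,|\Pi|^{-1}\int_\Pi q^2 .
$$

By Chebyshev's inequality for the growth of polynomials [10], passing from $[t_j,1]$ to $[0,1]$ multiplies the maximum modulus of a polynomial of degree $d$ by at most

$$
\left(\frac{1+\sqrt{t_j}}{1-\sqrt{t_j}}\right)^d\le e^{3d\sqrt{t_j}}\le e^{3R_j}.
$$

Also $2(d+1)^4\le e^{R_j}$ for large $d$. Therefore

$$
q(x,y)^2\le\frac{e^{8R_j}}{h}\int_Dq^2\qquad\text{for }0\le x\le1,\quad c-h\varepsilon_j\le y\le c. \tag{10}
$$

The part of $D$ with $x<t_{j+3}$ has area at most $h\varepsilon_{j+4}=he^{-16R_j}$. By (10), it carries at most a fraction $e^{-8R_j}\le1/4$ of $\int_Dq^2$.

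It remains to treat the barb. Write $\varepsilon=\varepsilon_s$, $N=N_s$ and $I=\int_{K_s}q^2$. Since $R_s\ge16R_j$, we have $e^{8R_j}\le\varepsilon^{-1/2}$ and $N\ge4d^2$. Fix $x\in[0,1]$ and put $u(y)=q(x,y)$. Applying (10) to each tooth,

$$
u(y_s)^2\le\varepsilon^{-11/2}I,\qquad M^2:=\max_{0\le i\le N}u(y_s-i\varepsilon/N)^2\le\varepsilon^{-19/2}I .
$$

Let $\|\cdot\|$ be the maximum norm on $[y_s-\varepsilon,\,y_s+\varepsilon^3]$. Markov's inequality [10] gives

$$
\|u'\|\le\frac{2d^2}{\varepsilon}\|u\|\le\frac{N}{2\varepsilon}\|u\| .
$$

Every point of this interval is within $\varepsilon/N$ of one of the heights $y_s-i\varepsilon/N$. Hence $\|u\|\le M+\|u\|/2$, and so $\|u'\|\le NM/\varepsilon$. On the barb this yields

$$
q^2\le2u(y_s)^2+2\varepsilon^6\|u'\|^2\le2(1+N^2)\,\varepsilon^{-11/2}I .
$$

The barb has area $\varepsilon^6$, so by (5)

$$
\int_{Q_s}q^2\le4N^2\sqrt\varepsilon\;I\le I/4 .
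$$

Summing over teeth and barbs proves (9). Since $R_j\le2d^{2/(a+2)}$, we conclude that

$$
E_d(x)\ge\tfrac12t_{j+3}\ge\tfrac12\,16^{-a}\,d^{-2a/(a+2)}. \tag{11}
$$

*Step 4: proof of (i).* The upper bound for $E_d(x)$ follows from (8) and (3). For the lower bound on $W_r(x)$, use (2) and (11) with $d=\lceil\Lambda r^{1+a/2}\rceil$, where $\Lambda\ge1$. For large $r$ this gives

$$
W_r(x)\ge\big(c_1\Lambda^{-2a/(a+2)}-c_2\Lambda^{-2}\big)\,r^{-a},
$$

with $c_1,c_2>0$ independent of $\Lambda$ and $r$. The coefficient is positive for large $\Lambda$, because $2a/(a+2)<2$.

*Step 5: proof of (ii).* Let $z^*=(x^*,y^*)$ minimize $f$ on $K$. Constants may now depend on $f$. There are four cases.

(a) Let $z^*=(0,0)$. The node in $Q_s$ found in Step 2 is within $\mathcal O(t_s+y_s)$ of $z^*$. This gives $W_r(f)=\mathcal O(r^{-\min(a,2)})$.

(b) Let $z^*\notin[0,1]\times\{0\}$. Near $z^*$ the set $K$ is a finite union of rectangles containing $z^*$, so it is locally star-shaped about $z^*$. Put

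$$
g(z)=\kappa\big(\nabla f(z^*)\cdot(z-z^*)+C|z-z^*|^2\big).
$$

Choose $C$ so large that $g/\kappa\ge f-f_{min}+|z-z^*|^2$ on $K$, and then $\kappa>0$ so small that $g\le1$ on $K$.

For $u$ at most some $u_0>0$, the set $K\cap\{g\le u\}$ lies in the star-shaped neighbourhood. Since $g$ is convex and $g(z^*)=0$, contraction by $1/\lambda$ about $z^*$ maps this set into $K\cap\{g\le u/\lambda\}$. So $\mu(g\le u)/u^2$ is nonincreasing on $(0,u_0]$. Thus (6) holds for all large odd $m$, with $V=1$ and $A=1/\mu(g\le u_0)$. Lemma 2 gives $W_r(f)=\mathcal O(r^{-2})$.

In the two remaining cases $y^*=0$ and $0<x^*\le1$. Since $[0,2]\times\{0\}\subset K$, we have $\partial_xf(z^*)=0$. Hence $f-f_{min}\le Cg$ on $K$, where $g=\big(y+(x-x^*)^2\big)/5$.

(c) Let $x^*=1$. Since $K_*\subset K\subset\{y\ge0\}$, we have $\mu(g\le u)\asymp u^{3/2}$ on $(0,1]$. Lemma 2 applies with $V=1$ and gives $W_r(f)=\mathcal O(r^{-2})$.

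(d) Let $0<x^*<1$. With $R$, $\varepsilon$ and $G$ as in Step 1, take $m=R+1$ and

$$
V=G(y)\big(1-(x-x^*)^2/4\big)^{kR},
$$

where $k$ is a fixed integer with $(1-(1-x^*)^2/4)^k\le e^{-24}$. By (7), $V\le\varepsilon^{12}$ on the handle and on the earlier bundles, and $V\le1$ on the rest of $K$. The complement of the thick tooth of $K_s$ therefore has $\nu$-measure $\mathcal O(\varepsilon^6)$. Since $\varepsilon\le1/m$,

$$
\nu(g\le\lambda m^{-2})\le C\varepsilon^5\sqrt\lambda/m\qquad(\lambda\ge1).
$$

Fix $j\ge s_0$ with $t_j\le x^*$. For large $s$ the thick tooth contains the rectangle $[x^*,x^*+1/m]\times[y_s-\varepsilon^5\varepsilon_j,\,y_s]$. On it $g\le m^{-2}$, and $V$ is bounded below independently of $s$. Hence $\nu(g\le m^{-2})\ge c\,\varepsilon^5/m$, and (6) holds with $A$ independent of $s$. As $\deg V=\mathcal O(R_s)$, Lemma 2 again gives $W_r(f)=\mathcal O(r^{-2})$. $\square$

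**Remark 3.** Part (i) holds in every dimension $n\ge2$, on $K\times[0,1]^{n-2}$. Steps 2 and 4 are unchanged, and (9) is applied to each planar slice.

We finally show that the assumption on $\mu$ in (2) and (3) cannot be omitted, even on a cube.

**Theorem 5.** *Let $\delta_r>0$ be arbitrary, and let $1/8\ge\gamma_0\ge\gamma_1\ge\dots$ be positive numbers tending to $0$. There is a singular probability measure with support $[0,1]^3$ for which*

$$
W_r(x)\le\delta_r\quad(r\ge2),\qquad E_d(x)\ge\gamma_d\quad(d\ge0).
$$

**Proof.** We build the measure one dimension at a time.

*One variable.* Choose $C_d\ge1$ such that $\max_{[0,1]}q^2\le C_d\int_{1/2}^1q^2dx$ for univariate $q\in\mathbb P_d$. Let $b_{k+1}=b_k/(4C_k)$, and define

$$
\beta=\sum_{k\ge0}b_k\,dx\big|_{[4\gamma_k,1]},
$$

with $b_0$ chosen so that $\beta$ has mass $1$. Its support is $[0,1]$. Only the terms with $k>d$ charge $\{x<4\gamma_d\}$, and $\sum_{k>d}b_k\le b_d/(2C_d)$. So for $q\in\mathbb P_d$ this set carries at most half of $\int q^2d\beta$, and

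$$
\int xq^2\,d\beta\ge2\gamma_d\int q^2\,d\beta. \tag{12}
$$

*Two variables.* Let $0<t\le1/2$, and choose $D$ with $\gamma_D\le t$. Write $[p]$ for the unit mass at $p$. For $0<\theta<t$ define measures on $[0,1]^2$ by

$$
\nu_0=\beta\otimes\big([0]+\theta^4dy\big),\qquad\nu=\nu_0+\theta\,[(t,\theta^2)] .
$$

Then

$$
\int y\,(2t-x)\,d\nu\ge\theta^3t-\theta^4>0. \tag{13}
$$

Inequality (12) holds for $\nu_0$ and bivariate $q\in\mathbb P_d$, by applying it for each fixed $y$. For $q\in\mathbb P_D$, equivalence of norms in finite dimension gives

$$
q(t,\theta^2)^2\le2q(t,0)^2+2\theta^4\max_{[0,1]^2}|\partial_yq|^2\le C\int q^2\,d\nu_0 ,
$$

with $C$ independent of $\theta$. Fix $\theta<\min(t,1/C)$. Then $\int q^2d\nu\le2\int q^2d\nu_0$ for $q\in\mathbb P_D$, and hence

$$
\int xq^2\,d\nu\ge\gamma_d\int q^2\,d\nu\qquad(q\in\mathbb P_d) \tag{14}
$$

for $d\le D$. For $d>D$, (14) also holds, because the added atom has abscissa $t\ge\gamma_d$.

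*Three variables.* Let $z_1,z_2,\dots$ be distinct and dense in $[0,1]$. Choose $t_s>0$ with $2t_s\le\min(1,\delta_{2s},\delta_{2s+1})$, and let $\nu_s$ be the measure above for $t=t_s$, normalized to mass $1$. Set

$$
\mu=\sum_{s\ge1}c_s\,\nu_s\otimes[z_s],\qquad P_s=y\,(2t_s-x)\prod_{j<s}(z-z_j)^2\in\mathbb P_{2s}.
$$

The polynomial $P_s$ vanishes on the planes $z=z_j$ with $j<s$, and $|P_s|\le1$ on the cube. By (13), its integral $p_s$ with respect to $\nu_s\otimes[z_s]$ is positive. Choose the $c_s>0$ recursively so that $\sum_{i>s}c_i<c_sp_s$ for every $s$, and rescale them to have sum $1$.

Then $\mu$ is a singular probability measure with support $[0,1]^3$, and $\int P_s\,d\mu>0$. By Lemma 1(a), $W_{2s+1}(x)\le W_{2s}(x)\le2t_s$. Summing (14) over the planes gives $E_d(x)\ge\gamma_d$. $\square$

**Remark 4.** The density $y\prod_{j<s}(z-z_j)^2$ is of the Schmüdgen type used by de Klerk, Hess and Laurent [2], since $y=y^2+y(1-y)$. The same example therefore shows that such densities can converge arbitrarily faster than sums of squares. We do not know whether Theorem 5 holds in dimension two.

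**Conclusions.** On an interval, for nondegenerate minimizers, Lasserre's bound is eventually the worst case of quadrature-based optimization, up to a bounded shift of the degree. In higher dimension the worst positive formula can converge at a strictly better rate than the hierarchy. For measures with a nonzero absolutely continuous part, the largest possible gap between power rates is the passage from the exponent $a$ to $2a/(a+2)$, and the Lebesgue measure on a planar comb attains it. For singular measures in dimension three the gap is arbitrary.
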